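# Isabelle's Metalogic: Empty Sorts and the Limits of Proof Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nipkow and Roßkopf verified a proof checker against a formalization of Isabelle's metalogic. Their rules, unlike Isabelle's kernel, treat every sort as inhabited, and they derive False from Isabelle/HOL's library of orderings. We determine what this assumption proves and what it costs to remove. Over classical higher-order arithmetic, the sets of monomorphic sentences derivable after defining one type class are exactly the recursively enumerable extensions of that theory. Conservativity of a class definition for these sentences is $\Pi^0_2$-complete, and conservative definitions can give any computable speed-up. Requiring witness types for sorts restores conservativity, but explicit witnesses can be doubly exponentially large. A superpolynomial lower bound on proof size holds even with lemmas and sharing, in theories that add only class definitions and proved instances.

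## 1 Introduction

A verified proof checker is as informative as the logic it is verified against. Nipkow and Roßkopf [13] formalize Isabelle's metalogic $\mathcal M$, including type classes, and prove that every proposition their checker accepts is derivable in $\mathcal M$. They suggest adding a semantics in the style of Kunčar and Popescu, which would justify definitions. One would then like to conclude that an accepted theorem of a definitional theory is true.

That conclusion fails. A derivation in $\mathcal M$ may use a type variable whose sort contains no type, and its conclusion need not mention that variable. Isabelle's kernel records such uses as *sort hypotheses* [19], but the rules of [13] do not. As a result, they derive every HOL formula from a library on which the checker was run (Theorem 1). This contradicts no theorem of [13] and is not a defect of Isabelle.

Our first main result measures the gap exactly. Let $H$ be classical higher-order arithmetic, with sentences restricted to types built from truth values and natural numbers. For every recursively enumerable set $X$ of sentences there is a single class definition after which $\mathcal M$ derives precisely the sentences that follow from $H+X$ (Theorem 3). Hence no effective criterion recognizes exactly the class definitions that add no new sentences. Even those definitions can shorten proofs by any computable amount (Corollary 1).

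One can instead restrict proofs, by requiring that the signature supply a witness for each sort used (Theorem 2). Our second main result bounds the cost of making this evidence explicit, that is, of giving proofs with no type variables beyond those of their statements.

- With $n$ classes and at most binary type constructors, proofs grow by a factor of at most $2^{2^n}-1$. In some axiomatic theory, a proof of size $O(n)$ must grow to at least $2^{2^n}-1$ nodes (Theorem 4).
- There are theories of size $O(n^3)$ that add only class definitions and proved instances to $H$, in which a proof of size $O(n^2)$ of an arithmetic sentence must grow to size $2^{\Omega(n)}$ (Theorem 5). The new proof may use any argument, polymorphic lemmas and sharing. It may not extend the signature.

### 1.1 Related Work

The danger of empty sorts is documented in Isabelle's manuals [19], and discharging a sort hypothesis by a witness is Isabelle's own remedy. Reading classes as predicates on types is due to Wenzel [18]. Our Lemma 2 is his translation with a bound on types. Kunčar and Popescu [10,11] prove consistency and conservativity of overloaded constant and type definitions, and Åman Pohjola and Gengelbach [1] mechanize their ground semantics.

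Inhabitation of a sort is an intersection problem for deterministic top-down tree automata, which Seidl [15] showed to be EXPTIME-complete. The saturation and counter arguments in Theorems 2 and 4 are standard automata techniques [3]. They bound the size of witnesses, which does not by itself exclude a short proof by another route. Theorem 5 excludes this using Gödel's observation that higher types shorten proofs [6].

The fixed point in Theorem 3 adapts the partially conservative sentences of Guaspari, Solovay and Lindström [7,12]. Visser [17] shows that every recursively enumerable extension of Peano arithmetic is the arithmetical part of a finite extension of $\mathsf{ACA}_0$. Towsner [16] proves $\Pi^0_2$-completeness of $\Pi^1_1$-conservativity over that system. These results control consequences of bounded complexity or order. The Kleene–Craig–Vaught theorem (see [14]) controls all consequences of a first-order theory in a finite signature by adding predicate symbols. Here one type variable controls the consequences of all orders at once. No single sentence could do so, since a sentence that is conservative for all sentences is already a theorem.

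The truth definition we use is Tarski's, and Harrison [9] has mechanized a similar one. Deriving speed-up from undecidability goes back to Ehrenfeucht and Mycielski [4].

## 2 Preliminaries

We use the types, terms and wellformed theories of [13], writing names for De Bruijn indices. Theories are finite, and each axiom is read as its universal closure. An object is *ground* if it contains no type variable. We abbreviate $\bigwedge p.\,p$ by $\bot$.

A *sort* is a set of classes, and $S\le S'$ means that each class of $S'$ has a subclass in $S$. Every set of pairwise incomparable classes is a wellformed sort. We write $\alpha_S$ for a type variable of sort $S$, and $\alpha,\beta$ for variables of the empty sort. The relation $T:S$ has two rules:

- $\alpha_S:S'$ if $S\le S'$.
- $\kappa(T_1,\dots,T_k):S$ if for every $c\in S$ the theory has a constructor signature $\kappa::(S_1,\dots,S_k)\,c$ with $T_i:S_i$ for all $i$.

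There is at most one signature for each $\kappa$ and $c$. Put $\mathrm{cl}(T)=\{c\mid T:\{c\}\}$. Then $T:S$ iff $S\subseteq\mathrm{cl}(T)$, and $\mathrm{cl}(\kappa(T_1,\dots,T_k))$ depends only on $\kappa$ and the sets $\mathrm{cl}(T_i)$.

A type substitution $\rho$ is *wellformed* if it maps each $\alpha_S$ to a wellformed type of sort $S$. Since $\mathrm{cl}(T)$ is closed under superclasses [13, Sect. 4], induction on $T$ shows that $T:S$ implies $\rho T:S$.

Each class $c$ has a constant of type $\alpha\ \mathsf{itself}\to\mathsf{prop}$. Its application to the term representing $T$ is written $c\langle T\rangle$. The class rule of $\mathcal M$ derives $c\langle T\rangle$ whenever $T:\{c\}$.

The *height* of a type is $0$ for variables and nullary constructors, and otherwise one more than the largest height of an argument. The height of a term is the largest height of the type of a subterm. *Size* $|\cdot|$ counts the nodes of a syntax tree, including those of its types. *Depth* counts the nodes on a longest branch. A name, a sorted variable or a reference to an axiom is one node.

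## 3 Proof Terms and Libraries

The internals of the checker are only sketched in [13], so we fix the following rules, in the style of [2]. All terms must be welltyped, and each result is $\beta\eta$-normalized.

| Proof term | Yields | Condition |
|---|---|---|
| $\mathsf{PAxm}\ a\ \rho$ | $\rho a$ | $a$ is an axiom; $\rho$ is wellformed and lists a type for each type variable of $a$ |
| $\mathsf{OfClass}\ T\ c$ | $c\langle T\rangle$ | $T:\{c\}$ |
| $h$ | $A$ | $h$ is bound by $\lambda h{:}A$ |
| $\lambda h{:}A.\,P$ | $A\Longrightarrow B$ | $P$ yields $B$ |
| $P\,Q$ | $B$ | $P$ yields $A\Longrightarrow B$ and $Q$ yields $A$ |
| $\lambda x{:}T.\,P$ | $\bigwedge x{:}T.\,B$ | $P$ yields $B$ |
| $P\,u$ | $F\,u$ | $P$ yields $\bigwedge F$ |

A proof term *proves* $t$ if it yields the normal form of $t$. A closed $t$ has a proof from $\Theta$ iff $\Theta\vdash t$ in $\mathcal M$. Indeed, each row is a rule of $\mathcal M$ up to conversion, and $\mathcal M$ proves convertible terms equal. Conversely, the only other rules of $\mathcal M$ are $\beta$ and $\eta$, whose conclusions normalize to instances of reflexivity.

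The types *written in* $P$ are those assigned by its substitutions and those in its OfClass nodes, binders and terms. A wellformed substitution $\theta$ acts on these types. If $P$ proves $t$, then $\theta P$ proves $\theta t$.

The *height* of $P$ is the largest height among its axiom instances, its propositions $c\langle T\rangle$, the terms written in it, and the constants $\Longrightarrow$ and $\bigwedge_T$ introduced by its binders. Substituting terms and reducing create no new types. So every term that arises in checking $P$ has at most this height.

A proof of $t$ is *strict* if every type variable written in it occurs in $t$. In particular, a strict proof of a ground proposition is ground.

The checker treats previously proved lemmas as axioms. Accordingly, a *strict library* for $t$ over $\Theta$ is a list $(P_1,t_1),\dots,(P_k,t_k)$ with closed $t_j$ and $t_k=t$, where $P_j$ is a strict proof of $t_j$ from $\Theta$ and the axioms $t_1,\dots,t_{j-1}$. Its size is the total size of its entries. Its *weight* is $\sum_j d_j$, where $d_j$ is the larger of the depths of $P_j$ and $t_j$.

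Weight is at most size. A library stored as one directed acyclic graph with $N$ nodes has weight at most $N^2$. Lower bounds on weight therefore also apply to sharing.

**Lemma 1.** *Let the axioms of $\Theta$ have height at most $a$. If a ground $t$ has a strict library of weight $w$, then it has a ground proof from $\Theta$ of height at most $2w+a+2$ in which every written type has height at most $w$.*

*Proof.* Put $e_j=\sum_{i>j}d_i$. We show by induction on $j$ that $\theta t_j$ has such a proof whenever $\theta$ is wellformed and maps the type variables of $t_j$ to ground types of height at most $e_j$. The case $j=k$ is the lemma.

By strictness, $\theta P_j$ is ground. Its written types have height at most $d_j+e_j\le w$. A term written in it has at most $d_j$ nested abstractions, each raising the height of a type by at most one, so the term has height at most $2w$. Instances of axioms of $\Theta$ have height at most $a+w$. Class propositions and the constants for binders have height at most $w+2$.

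In a leaf $\mathsf{PAxm}\ t_i\ \rho$ with $i<j$, the types in $\rho$ have height at most $d_j+e_j\le e_i$. Replace each such leaf by the proof given by the induction hypothesis. ∎

## 4 Empty Sorts

Isabelle/HOL's theory Orderings defines the classes `no_top` and `order_top` and contains these facts:

$$\exists y.\ x<y\quad (x::\alpha_{\{\texttt{no\_top}\}}),\qquad\qquad \neg\,(\mathit{top}<y)\quad (y::\alpha_{\{\texttt{order\_top}\}}).$$

**Theorem 1.** *Let $\Theta$ contain these classes and facts, together with HOL's elimination rules for $\exists$ and $\neg$. Then $\mathcal M$ derives every HOL formula from $\Theta$, including False.*

*Proof.* Let $S$ be the normalization of $\{\texttt{no\_top},\texttt{order\_top}\}$. The type $\alpha_S$ is wellformed and belongs to both classes and their superclasses. So the axiom rule gives both facts at $\alpha_S$. If the constraints are stored as premises $c\langle\alpha\rangle$, the class rule discharges them. Take $x=\mathit{top}$, eliminate the existential quantifier, and eliminate the negation. ∎

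The library of orderings is among the material checked in [13]. Once it is loaded, derivability in $\mathcal M$ says nothing about a HOL formula.

The obstacle can also be stated semantically. A *ground interpretation* assigns a nonempty set to each ground type and an element to each ground instance of a constant. It has two truth values, full function spaces and the usual logical constants. By induction, a ground proof proves a true proposition if its PAxm and OfClass leaves are true. Following [10], call the interpretation a *ground model* of $\Theta$ if all possible ground leaves are true.

Take one class $c$, no constructor signatures, and the definition $c\langle\alpha\rangle\equiv\bot$. Making the class constant false everywhere gives a ground model. Yet $\mathsf{OfClass}\ \alpha_{\{c\}}\ c$ leads to $\bot$. Thus $\mathcal M$ is unsound for ground models.

Isabelle's remedy becomes the following test. A proof of $t$ is *witnessed* if for every $\alpha_S$ written in it there is a type $T:S$ whose type variables all occur in $t$. The type $T$ need not appear in the proof.

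**Theorem 2.** *If a closed $t$ has a witnessed proof $P$, then it has a strict proof, and its wellformed ground instances hold in all ground models.*

*Suppose also that there are $n$ classes and all constructors have arity at most two. Then the strict proof can be chosen of size at most $(2^{2^n}-1)|P|$, with at most $|P|+2^n$ nodes when types are shared. Whether a given proof is witnessed can be decided in time $2^{O(n)}$ times a polynomial.*

*Proof.* Build a list of types with pairwise different sets $\mathrm{cl}$. Each entry is a type variable of $t$ or a constructor applied to earlier entries. Continue as long as possible, which gives at most $2^n$ entries. By induction, every type over the variables of $t$ has the same set $\mathrm{cl}$ as some entry. So a sort has a witness iff it has one in the list.

Substituting entries for the extra variables of $P$ gives a strict proof. Instantiating that proof gives a ground proof of each ground instance of $t$.

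For arity at most two, the $i$th entry has at most $2^i-1$ nodes and adds one node when shared. Finding it takes at most $4^n$ trials per constructor. ∎

## 5 Class Definitions

Let $H$ be the theory without classes that adds to the standard signature a type $\mathsf{nat}$ and constants $0,\mathsf{Suc},+,\times$. The other connectives and $\exists$ are the usual impredicative abbreviations. Besides the equality axioms, $H$ has Peano's axioms with induction for all predicates, excluded middle, and polymorphic choice:

$$(\forall x{:}\alpha.\,\exists y{:}\beta.\,R\,x\,y)\Longrightarrow\exists f.\,\forall x.\,R\,x\,(f\,x).$$

This is classical higher-order arithmetic with $\mathsf{prop}$ as its type of truth values. A *sentence* is a closed proposition of $H$ whose types are all built from $\mathsf{prop}$, $\mathsf{nat}$ and $\to$. Provable sentences are true in the standard model. They also have ground proofs, since any type variable can be replaced by $\mathsf{prop}$.

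A *class theory* extends $H$ by classes, their constants, a subclass order and constructor signatures. Its only new axioms are one definition

$$c\langle\alpha\rangle\equiv\varphi_c(\alpha)$$

for each class, where $\varphi_c$ is a closed proposition of $H$ with no type variable other than $\alpha$. Moreover, $H$ must prove the following *obligations*:

- If $c$ is a subclass of $d$, then $\varphi_c(\alpha)\Longrightarrow\varphi_d(\alpha)$.
- If $\kappa::(S_1,\dots,S_k)\,c$, then the propositions $\varphi_d(\alpha_i)$ for $d\in S_i$ together imply $\varphi_c(\kappa(\alpha_1,\dots,\alpha_k))$.

**Lemma 2.** *Let $\Theta$ be a class theory and $\chi$ a sentence.*

1. *Let $b\ge2$ bound the heights of the $\varphi_c$ and of chosen proofs of the obligations. If $\chi$ has a ground proof of height $h$ from $\Theta$, it has a ground proof of height at most $h+b$ from $H$.*
2. *$\Theta\vdash\chi$ iff $H\vdash\Phi(\alpha)\Longrightarrow\chi$, where $\Phi$ is the conjunction of all $\varphi_c$.*

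*Proof.* (1) Replace the constant of $c$ at type $T\ \mathsf{itself}\to\mathsf{prop}$ by $\lambda z.\,\varphi_c(T)$ everywhere. This is a closed term of the same type, so typing and conversion are preserved.

Instances of axioms of $H$ are unchanged. An instance of a class definition becomes an instance of reflexivity, up to $\beta$. A leaf $\mathsf{OfClass}\ T\ c$ is replaced by a proof of $\varphi_c(T)$. That proof is built by induction on $T$ from the proofs of the obligations, instantiated at the argument types, with any other type variables sent to $\mathsf{prop}$. Each inserted piece arises from one of height at most $b$ by substituting types of height at most $h$.

(2) Let $S$ be the set of minimal classes. It is wellformed and lies below every sort. Given a proof of $\chi$, substitute $\alpha_S$ for all its type variables. Now repeat the construction in (1), reading $\alpha_S$ as $\alpha$. The induction on $T$ has one new base case, $\varphi_c(\alpha)$, which follows from the hypothesis $\Phi(\alpha)$. Axiom instances stay wellformed because the type variables of $H$ have the empty sort.

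Conversely, instantiate $\alpha$ by $\alpha_S$. The class rule and the definitions prove $\Phi(\alpha_S)$. ∎

By Theorem 2 and Lemmas 1 and 2(1), witnessed proofs and strict libraries over a class theory prove exactly the sentences provable in $H$.

### 5.1 Truth Inside a Type

No monomorphic formula of $H$ defines truth for all sentences. A polymorphic formula can define as much of it as fits into the type $\alpha$. The following definitions are made inside $H$, with syntax coded by numbers.

An *$m$-frame in $\alpha$* consists of:

- a nonempty set $D_T\subseteq\alpha$ for each ground type $T$ of height at most $m$, a singleton if $T=U\ \mathsf{itself}$;
- bijections $\mathsf{prop}\to D_{\mathsf{prop}}$ and $\mathsf{nat}\to D_{\mathsf{nat}}$;
- for each $T\to U$ of height at most $m$, an application operation that identifies $D_{T\to U}$ with the set of all functions from $D_T$ to $D_U$.

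These data have fixed types, such as $\mathsf{nat}\to\alpha\to\mathsf{prop}$ for the family $D$. So a single formula with a variable $m$ describes them. Ground terms of height at most $m$ have values in an $m$-frame (see the Appendix). We use four more formulas:

- $\mathrm{Tr}_\alpha(e)$: for some $m$, the number $e$ codes a sentence of height at most $m$ that is true in some $m$-frame in $\alpha$.
- $\mathrm{Beth}_\alpha(m)$: there are subsets $A_0,\dots,A_m$ of $\alpha$ such that $A_0$ is countably infinite, $A_{i+1}$ is equinumerous with the power set of $A_i$, and $A_m$ is all of $\alpha$.
- $\mathrm{Two}(\beta)$: the type $\beta$ has exactly two elements.
- $\mathrm{Con}(m)$: no ground proof from $H$ of height at most $m$ proves $\bot$. This is a formula of first-order arithmetic.

Put $N_0=\mathsf{nat}$ and $N_{k+1}=N_k\to\mathsf{prop}$. The next lemma is proved in the Appendix.

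**Lemma 3.** *$H$ proves the following.*

1. *$\mathrm{Beth}_{\mathsf{nat}}(0)$ holds. $\mathrm{Beth}_\alpha(m)$ and $\mathrm{Two}(\beta)$ imply $\mathrm{Beth}_{\alpha\to\beta}(m+1)$. At most one $m$ satisfies $\mathrm{Beth}_\alpha(m)$.*
2. *$\forall m.\ \mathrm{Beth}_\alpha(m)\Longrightarrow\mathrm{Con}(m)$.*
3. *$\mathrm{Tr}_\alpha(\ulcorner\chi\urcorner)\Longrightarrow\chi$, for each sentence $\chi$.*
4. *$\chi\Longrightarrow\mathrm{Tr}_{N_k}(\ulcorner\chi\urcorner)$, for each $k$ and each sentence $\chi$ of height at most $k$.*

## 6 The Strength of One Class

Let $\Theta_\varphi$ be the class theory with one class, defined by $\varphi$, and no constructor signatures. The sentences it derives form a recursively enumerable, deductively closed set containing those provable in $H$. We now show that every such set occurs.

**Theorem 3.** *From an index of a recursively enumerable set $X$ of sentences one can compute $\varphi$ such that, for every sentence $\chi$,*

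$$\Theta_\varphi\vdash\chi\quad\text{iff}\quad H+X\vdash\chi .$$

*Proof.* Let $\chi_0,\chi_1,\dots$ be a total computable enumeration of $X\cup\{\top\}$.

Given a proposition $\varphi$, define sentences $\psi_0,\psi_1,\dots$ as follows. If $d$ codes a sentence $\chi$ together with a proof of $\varphi\Longrightarrow\chi$ from $H$, put $\psi_d=\chi$. Otherwise put $\psi_d=\top$. Proof checking is decidable, so $\psi_d$ is a total computable function of $\varphi$ and $d$. By Lemma 2(2), the $\psi_d$ are exactly the sentences derivable in $\Theta_\varphi$.

Represent both functions in $H$, so that $H$ proves their unique values at all numerals. The diagonal lemma [8], whose proof is unaffected by a type variable, gives effectively a closed $\varphi(\alpha)$ for which $H$ proves

$$\varphi(\alpha)\ \longleftrightarrow\ \exists d.\ \mathrm{Tr}_\alpha(\ulcorner\neg\psi_d\urcorner)\ \wedge\ \forall x\le d.\ \mathrm{Tr}_\alpha(\ulcorner\chi_x\urcorner). \tag{$*$}$$

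Here the $\psi_d$ are those belonging to $\varphi$ itself.

*Every derivable sentence follows from $H+X$.* Suppose $\Theta_\varphi\vdash\chi$. Then $\chi=\psi_d$ for some number $d$. Let $k$ bound the heights of $\neg\chi,\chi_0,\dots,\chi_d$. By Lemma 3(4) and $(*)$,

$$H\vdash\chi_0\wedge\dots\wedge\chi_d\wedge\neg\chi\Longrightarrow\varphi(N_k).$$

Instantiating $H\vdash\varphi(\alpha)\Longrightarrow\chi$ gives $H\vdash\varphi(N_k)\Longrightarrow\chi$. By excluded middle, $H\vdash\chi_0\wedge\dots\wedge\chi_d\Longrightarrow\chi$.

*Every member of $X$ is derivable.* Fix a number $x$. Reason in $H$ under the hypothesis $\varphi(\alpha)$, and take $d$ as in $(*)$. For each of the finitely many numbers $j<x$ we have $\psi_j$, because $H\vdash\varphi(\alpha)\Longrightarrow\psi_j$. By Lemma 3(3), $\mathrm{Tr}_\alpha(\ulcorner\neg\psi_j\urcorner)$ fails, so $d\ne j$. Hence $x\le d$. Now $(*)$ gives $\mathrm{Tr}_\alpha(\ulcorner\chi_x\urcorner)$, and Lemma 3(3) gives $\chi_x$. By Lemma 2(2), $\Theta_\varphi\vdash\chi_x$. ∎

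For example, one class definition makes $\mathcal M$ derive exactly the sentences that ZFC proves true in the standard model.

Requiring an instance of each individual class would not help. The two classes defined by $\varphi\vee\mathrm{Two}$ and $\varphi\vee\neg\mathrm{Two}$ have the instances $\mathsf{prop}$ and $\mathsf{nat}$. By Lemma 2(2), together they have the same effect as $\varphi$.

Call $\varphi$ *harmless* if every sentence derivable in $\Theta_\varphi$ is provable in $H$. These are the definitions whose sort hypothesis can always be dropped from a sentence.

**Corollary 1.**

1. *Harmlessness is $\Pi^0_2$-complete.*
2. *For every total computable $f$ there is a harmless $\varphi$ such that infinitely many sentences $\chi$ have a proof $P$ from $\Theta_\varphi$ but no strict library over $\Theta_\varphi$ of size at most $f(|P|+|\chi|)$.*
3. *Some harmless $\varphi(\alpha)$ is false in the standard semantics, whatever nonempty set $\alpha$ denotes.*

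*Proof.* (1) The definition has the form $\Pi^0_2$. For a program $e$, let $X_e$ consist of the sentences "$e$ halts on input $x$" for all $x$. Such a sentence is provable in $H$ iff it is true. So the $\varphi$ computed from $X_e$ is harmless iff $e$ is total, and totality is $\Pi^0_2$-complete.

(2) Suppose the claim fails for $f$. Consider this condition on $\varphi$:

> There is a $C$ such that, whenever $P$ proves a sentence $\chi$ from $\Theta_\varphi$, there is a strict library for $\chi$ of size at most $f(|P|+|\chi|)+C$.

It implies harmlessness by Lemmas 1 and 2(1). Conversely, a harmless $\varphi$ has by assumption only finitely many exceptional sentences. Each has a ground proof in $H$, so a suitable $C$ exists.

Up to renaming variables there are finitely many libraries of each size, and they can be listed and checked. The condition is therefore $\Sigma^0_2$, contradicting (1).

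(3) Take $X=\emptyset$. Every $\psi_d$ is a theorem of $H$, hence true. By Lemma 3(3), the right side of $(*)$ is false. ∎

Part (2) is optimal, since for a fixed harmless $\varphi$ proof search gives a computable bound.

## 7 The Cost of Witnesses

The simplest repair of the checker is to accept only strict proofs, leaving the prover to supply witnesses. We now bound the cost from below.

### 7.1 Arbitrary Theories

The factor in Theorem 2 is the exact worst-case size of a smallest witness, and a strict proof can be forced to contain that witness.

**Theorem 4.** *For each $n\ge1$ there is a theory with $n$ classes, $n$ additional binary constructors, $O(n^2)$ constructor signatures, a constant $q::\mathsf{prop}$ and one axiom besides those for equality, such that:*

- *$q$ has a witnessed proof of size $O(n)$;*
- *every strict proof of $q$ has size at least $2^{2^n}-1$;*
- *every strict library for $q$ has weight at least $2^n-1$.*

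*Proof.* Take incomparable classes $c_0,\dots,c_{n-1}$ and put $L_j=\{c_i\mid i<j\}$. The constructors $\kappa_0,\dots,\kappa_{n-1}$ have the signatures

$$\kappa_j::(L_j,L_j)\,c_j,\qquad\kappa_j::(\{c_i\},\{c_i\})\,c_i\quad(i>j),$$

and there are no others. Coregularity is trivial because the subclass order is equality. The axiom is

$$c_0\langle\alpha\rangle\Longrightarrow\dots\Longrightarrow c_{n-1}\langle\alpha\rangle\Longrightarrow q.$$

Instantiating it at $\alpha_{L_n}$ gives a proof of $q$ of size $O(n)$.

Read a set $C$ of classes as the number $v(C)=\sum_{c_i\in C}2^i$, and write $v(T)$ for $v(\mathrm{cl}(T))$. Let $T=\kappa_j(U,V)$ and $C=\mathrm{cl}(U)\cap\mathrm{cl}(V)$. Then $\mathrm{cl}(T)$ consists of the $c_i\in C$ with $i>j$, together with $c_j$ if $L_j\subseteq C$. Since $v(L_j)=2^j-1$,

$$v(T)\le v(C)+1\le\min(v(U),v(V))+1.$$

Equality holds if $U=V$ and $j$ is the lowest zero bit of $v(U)$. Counting up from $v(\mathsf{prop})=0$ reaches a ground type of sort $L_n$. So the short proof is witnessed.

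A ground type of positive value has some $\kappa_j$ at its root. By induction, a ground type of value at least $k$ has height at least $k$ and size at least $2^{k+1}-1$. For sort $L_n$ we have $k=2^n-1$.

Finally, interpret $q$ as false, and $c\langle T\rangle$ as true iff $T:\{c\}$. A ground proof of $q$ must have a false leaf. That leaf can only be an instance of our axiom at a type of sort $L_n$, and this type is written in the proof. This gives the bound on size. Lemma 1 then gives the bound on weight. ∎

The last paragraph works for every signature and sort $S$: with the corresponding axiom, $q$ has a strict proof iff some ground type has sort $S$. Suppose a checker accepts all witnessed proofs, and accepts only statements that have strict proofs. It then decides inhabitation of sorts, which is EXPTIME-hard [15].

### 7.2 Class Theories

In Theorem 4 an axiom forces the use of the witness. In a class theory a prover may ignore the classes altogether, so a different obstacle is needed. We use logical strength.

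**Theorem 5.** *There are a constant $b$ and class theories $\Theta_n$ of size $O(n^3)$, including the proofs of their obligations, with the following property. The arithmetic sentence*

$$G_n\ =\ \forall m<2^n.\ \mathrm{Con}(m)$$

*has a witnessed proof of size $O(n^2)$ from $\Theta_n$, but every strict library for $G_n$ over $\Theta_n$ has weight at least $2^{n-1}-b$.*

*Proof.* Numerals are unary, and exponentiation is expressed by a fixed arithmetic formula.

*The theory.* Let $\mathrm{Mod}_\alpha(q,r)$ say that $\mathrm{Beth}_\alpha(m)$ holds for some $m$ congruent to $r$ modulo $q$. For $1\le q\le n+1$ and $0\le r<q$, define a class $c_{q,r}$ by $\mathrm{Mod}_\alpha(q,r)$. Define one more class $\mathit{two}$ by $\mathrm{Two}(\alpha)$. The classes are incomparable, and the signatures are

$$\mathsf{prop}::\mathit{two},\qquad\mathsf{nat}::c_{q,0},\qquad(\to)::(\{c_{q,r}\},\{\mathit{two}\})\ c_{q,(r+1)\bmod q}.$$

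By Lemma 3(1), $H$ proves the following, with $q$ and $r$ universally quantified:

$$\mathrm{Two}(\mathsf{prop}),\qquad\mathrm{Mod}_{\mathsf{nat}}(q,0),\qquad\mathrm{Mod}_\alpha(q,q)\Longrightarrow\mathrm{Mod}_\alpha(q,0),$$
$$\mathrm{Mod}_\alpha(q,r)\Longrightarrow\mathrm{Two}(\beta)\Longrightarrow\mathrm{Mod}_{\alpha\to\beta}(q,\mathsf{Suc}\,r).$$

Each of the $O(n^2)$ obligations is trivial or follows by instantiating at most two of these fixed theorems. So its proof has size $O(n)$ and height bounded independently of $n$. The axioms of $\Theta_n$ also have bounded height.

*The short proof.* Let $S=\{c_{q,q-1}\mid1\le q\le n+1\}$ and $\ell=\mathrm{lcm}(1,\dots,n+1)$. By induction, $N_k$ belongs to $c_{q,k\bmod q}$. Hence $N_{\ell-1}:S$.

Let $\mathrm{Div}_\alpha(k)$ say that $\mathrm{Beth}_\alpha(m)$ holds for some $m$ such that $1,\dots,k$ all divide $m+1$. Then $H$ proves three more fixed theorems, with $k$ universally quantified:

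$$\mathrm{Mod}_\alpha(1,0)\Longrightarrow\mathrm{Div}_\alpha(1),$$
$$\mathrm{Div}_\alpha(k)\Longrightarrow\mathrm{Mod}_\alpha(\mathsf{Suc}\,k,k)\Longrightarrow\mathrm{Div}_\alpha(\mathsf{Suc}\,k),$$
$$\mathrm{Div}_\alpha(\mathsf{Suc}\,k)\Longrightarrow\forall m<2^k.\ \mathrm{Con}(m).$$

The second uses the uniqueness in Lemma 3(1). The third uses Lemma 3(2), the downward closure of $\mathrm{Con}$, and the elementary inequality $\mathrm{lcm}(1,\dots,k+1)\ge2^k$ [5].

At the type $\alpha_S$, the class rule and the definitions give $\mathrm{Mod}(q,q-1)$ for $q=1,\dots,n+1$. Apply the first theorem once, the second $n$ times and the third once. Each step has size $O(n)$, and the result is a witnessed proof of $G_n$.

*The lower bound.* Take a strict library for $G_n$ of weight $w$. By Lemmas 1 and 2(1), $G_n$ has a ground proof from $H$ of height at most $m=2w+2b$, for a constant $b$ independent of $n$ and $w$. The direct translation of Peano arithmetic PA into $H$ uses a fixed finite set of types. Choose $b$ so large that all translated proofs have height at most $2b$, provably in PA.

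Let $U$ be the set of first-order arithmetic sentences that have ground proofs from $H$ of height at most $m$, and let $\mathrm{Pr}$ be its natural $\Sigma_1$ definition. The set $U$ is consistent, contains PA and is closed under modus ponens. The three derivability conditions hold:

- If $A\in U$, then PA proves $\mathrm{Pr}(\ulcorner A\urcorner)$, by $\Sigma_1$-completeness.
- PA proves that $\mathrm{Pr}$ is closed under modus ponens, by applying one proof term to another.
- PA proves $\mathrm{Pr}(\ulcorner A\urcorner)\to\mathrm{Pr}(\ulcorner\mathrm{Pr}(\ulcorner A\urcorner)\urcorner)$, by formalized $\Sigma_1$-completeness and the choice of $b$.

Under these conditions, Gödel's second incompleteness theorem [8] says that $\neg\mathrm{Pr}(\ulcorner\bot\urcorner)$, which is $\mathrm{Con}(m)$, is not in $U$. But $G_n\in U$, and if $m<2^n$ then PA proves $G_n\to\mathrm{Con}(m)$. Therefore $2w+2b\ge2^n$. ∎

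## 8 Trust Assumptions

Our proofs are on paper, and their scope is as follows.

- They concern the rules printed in the conference version of [13] and the proof terms of Sect. 3. We have not run the generated checker. Nothing here suggests that a proof checked in [13] was wrong.
- Theorems 3 and 5 and Corollary 1 concern class theories over $H$. They do not cover Isabelle/HOL's overloading or type definitions, and harmlessness refers to sentences only.
- The lower bounds concern strict proofs and libraries over the given theory. A checker may avoid them by searching for witnesses itself, as in Theorem 2.

## 9 Future Work

The witness test could be added to the verified checker, together with a mechanized proof of soundness for ground models. Rerunning the experiments of [13] would then give a guarantee that remains meaningful for HOL.

We do not know whether a superpolynomial gap as in Theorem 5 persists if strict libraries may introduce type definitions. Nested type definitions reach exponential height in polynomial space, so our argument does not apply to them.

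## A Appendix

**Values in a frame.** We reason in $H$. Fix an $m$-frame. A valuation maps the code of each variable of type $T$, of height at most $m$, into $D_T$. The value of a ground term of height at most $m$ is defined by recursion on its code, as a function of the valuation.

Variables are looked up, and applications use the frame's application operation. An abstraction of type $T\to U$ denotes the unique element of $D_{T\to U}$ representing the function given by its body. Logical and arithmetic constants denote the elements representing their usual meanings, transported along the two bijections. The constant representing a type denotes the element of its singleton.

Induction on terms gives the substitution lemma. Hence $\beta$- and $\eta$-reduction preserve values.

**Proof of Lemma 3.** (1) The first claim is immediate. For the second, $\alpha\to\beta$ is equinumerous with the power set of $\alpha$. Transport $A_0,\dots,A_m$ along the singleton embedding and append the whole type.

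For uniqueness, take sequences $A_i$ and $A'_i$ for $m<m'$. Induction shows that $A_i$ and $A'_i$ are equinumerous for $i\le m$. Then the subset $A'_{m+1}$ of $\alpha$ is equinumerous with the power set of $\alpha$, contradicting Cantor's theorem.

(2) Assume $\mathrm{Beth}_\alpha(m)$. We show by induction on $i\le m$ that there is an $i$-frame in $\alpha$ whose sets all inject into $A_i$. For $i=0$, both $\mathsf{prop}$ and $\mathsf{nat}$ inject into $A_0$.

For the step, the old sets inject into $A_{i+1}$ because $A_i$ does. If $T\to U$ has height $i+1$, the functions from $D_T$ to $D_U$ inject into the power set of $A_i\times A_i$. Since $A_i$ is infinite, they inject into $A_{i+1}$. Choose such an injection for each of these types. Its image is $D_{T\to U}$, and its inverse defines application. Choose singletons for the new $\mathsf{itself}$ types.

So an $m$-frame exists. Every ground axiom instance of height at most $m$ is true in it, because its function spaces are full, its truth values and numbers are copies of $\mathsf{prop}$ and $\mathsf{nat}$, and choice holds for $\alpha$. By induction, a ground proof term of height at most $m$ yields a proposition that is true under every valuation satisfying its open hypotheses. That proposition has height at most $m$, and $\bot$ is false whenever it has a value. Hence $\mathrm{Con}(m)$.

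(3) and (4). Fix a sentence $\chi$, and reason in $H$ about any $m$-frame with $m$ at least the height of $\chi$. The two given bijections lift through function spaces to bijections $T\to D_T$ for the finitely many types $T$ in $\chi$. These commute with application. An external induction on the subterms of $\chi$ shows that they map each subterm to its value under the corresponding valuation.

Thus $H$ proves that $\chi$ is true in the frame iff $\chi$ holds. This gives (3). For (4), part (1) gives $H\vdash\mathrm{Beth}_{N_k}(k)$, and the proof of (2) supplies a $k$-frame in $N_k$. ∎
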